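# NONLINEARITY AS EFFECTIVE DIMENSION: SHARP OOD BOUNDS FOR KANS AND MLPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonlinearity–Phase–Generalization (NPG) theory bounds the source–target risk gap by a phase-leakage term plus a multiple of $\sqrt{L\sum\mathrm{TVD}^2}$. Here $L$ is the depth and TVD is the total variation of an activation's derivative. The argument needs Gaussian inputs and a postulated link between bispectra and errors, and it removes $L$ only when layer bispectra are orthogonal. We prove a bound that needs none of these conditions. Its model term is the product of a Lipschitz gain, the amplitude shift between the domains, and an explicit function $\Theta$ of the widths and TVDs. For an MLP with $k$ outputs and 1-Lipschitz activations, $\Theta\le\sqrt{k+\frac12\sum\mathrm{TVD}}$ at every depth, and this bound is attained exactly. Kolmogorov–Arnold Networks (KANs) obey the same law with relative TVDs. For every input dimension, depth, list of widths and allocation of TVD to nodes, our model term is optimal within a factor of 32. The result also sharpens Lipschitz–Wasserstein bounds: under a shift spread evenly over frequencies, $\Theta^2$ replaces the input dimension.

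## 1 INTRODUCTION

A change of visual domain often alters Fourier amplitudes much more than Fourier phases. NPG theory (Anonymous, n.d.) uses this observation to relate the out-of-distribution (OOD) error of KANs and MLPs to their nonlinearities. Its main theorem states that

$$
|\mathcal E_{tgt}-\mathcal E_{src}|\le\sqrt{\frac{\delta H(E|Y)}2}+\kappa_0\sqrt{H(Y)(1-\gamma)}\sqrt{\frac L{128\pi}\sum_{\text{units}}\mathrm{TVD}^2},\tag{NPG}
$$

where $\delta$ measures the domain information in the phase and $\gamma$ its label information. No lower bound accompanies this statement. We therefore ask: **given an architecture and the TVD of each nonlinearity, how large can the OOD gap be?**

**What existing bounds leave open.** The constant $\kappa_0$ comes from an assumption that a bispectral score controls disagreement with the Bayes rule. That score is then estimated for white Gaussian inputs. The standard alternative multiplies a Lipschitz constant by a Wasserstein distance (Shen et al., 2018; Cranko et al., 2018). It needs neither assumption, but it pays for displacement in all $n$ input directions. Changing each Fourier amplitude by $a$ costs $a\sqrt n$, even for a linear network.

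**Approach.** We write the slope of each nonlinearity as the mean of a random slope. With probability proportional to its TVD, the node is allowed to vary. Otherwise it is frozen at a slope that does not depend on the input. A network with $k$ outputs and $j$ unfrozen nodes sees at most $k+j$ input directions, whatever its depth. Averaging turns total TVD into an effective dimension.

**Consequences for depth.** Suppose each layer has the same number of nodes of TVD about $p$, and the Lipschitz gain is fixed. The nonlinear contribution to the model term grows linearly in $L$ up to depth $1/p$. It then grows like $\sqrt L$ until the input dimension caps it. The factor in (NPG) grows linearly throughout.

Our contributions: **1. An OOD bound without distributional or bispectral assumptions**, whose squared model term is at most additive over nodes. **2. A matching lower bound for every architecture**, with a universal constant. **3. A refinement of Lipschitz–Wasserstein bounds**, in which only about $k+\frac12\sum\mathrm{TVD}$ directions of displacement count. **4. The sharp domain constant**, which corrects the one in (NPG).

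## 2 Preliminaries

**Background.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Logarithms are natural.

*Networks.* Inputs lie in $\mathcal X\subseteq\mathbb R^n$. Layer $\ell\le L$ has a set $V_\ell$ of $M_\ell$ nodes. Put $V=\bigcup_\ell V_\ell$ and $M_{L+1}=k$. A network is given by

$$
z^{(1)}=W_0x+b_0,\qquad z^{(\ell+1)}=\sum_{v\in V_\ell}\psi_v\big(z^{(\ell)}_v\big),\qquad \mathcal N(x)=z^{(L+1)},
$$

where $\psi_v:\mathbb R\to\mathbb R^{M_{\ell+1}}$. In a KAN (Liu et al., 2024), $W_0=I$ and the coordinates $\psi_{jv}$ of $\psi_v$ are the edge functions leaving $v$. In an MLP, $\psi_v(u)=\sigma_v(u)W_\ell e_v$ plus a constant. The narrowest width up to layer $\ell$ is

$$r_\ell=\min(n,M_1,\dots,M_\ell),\qquad 1\le\ell\le L+1.$$

*Domains.* The index $E$ is uniform on $\{src,tgt\}$. The label $Y$ takes finitely many values and has the same law in both domains. The loss $\mathcal L(u,y)$ takes values in $[0,T]$ and is $\kappa$-Lipschitz in $u$. The risks are $\mathcal E_e=\mathbb E[\mathcal L(\mathcal N(X),Y)\mid E=e]$.

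*Phase.* Let $\hat x$ be the unitary discrete Fourier transform. Put $\Phi(x)=(\hat x(\omega)/|\hat x(\omega)|)_\omega$, with $0/0=0$. As in NPG,

$$\delta=\frac{I(E;\Phi(X)\mid Y)}{H(E\mid Y)},\qquad\gamma=\frac{I(Y;\Phi(X))}{H(Y)}.$$

Our risk bounds also hold for any other measurable feature map $\Phi$ into a Euclidean space.

**Measures.** For each node, fix an interval containing all its inputs as $x$ ranges over $\mathcal X$. Difference quotients, Lipschitz constants and $\mathrm{TVD}(f)=\int|df'|$ refer to this interval.

**Definition 1** (budget and gain). *An envelope for $v\in V_\ell$ is a compact convex set $K_v\subset\mathbb R^{M_{\ell+1}}$ that is symmetric about some point $o_v$. The node has budget $p_v\in[0,1]$ if, for some $c_v\in K_v$, every difference quotient of $\psi_v$ lies in*

$$(1-p_v)c_v+p_vK_v.$$

*For a family $D=(D_v)_{v\in V}$, let $D^{(\ell)}$ be the matrix with columns $D_v$, $v\in V_\ell$. The gain is*

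$$\Lambda=\max_{D_v\in K_v}\|J(D)\|,\qquad J(D)=D^{(L)}\cdots D^{(1)}W_0.$$

For an MLP with 1-Lipschitz activations, one may take $p_v=\min(1,\mathrm{TVD}(\sigma_v)/2)$, and then $\Lambda\le\prod_\ell\|W_\ell\|$. Lemma 1 gives this and the corresponding statement for KANs.

*Effective dimension.* For a nonnegative vector $q$, set $\|q\|_{[r]}=\min_{t\ge0}\{t\sqrt r+|(q-t)_+|\}$, with the positive part taken entrywise. Define

$$
\Theta=\min_{m,B}\Bigg\{\Big(r_m+\sum_{v\in B}p_v\Big)^{1/2}+\sum_{\ell<m}\big\|(p_v)_{v\in V_\ell\setminus B}\big\|_{[r_\ell]}\Bigg\}.\tag{1}
$$

The minimum is over $1\le m\le L+1$ and $B\subseteq\bigcup_{\ell<m}V_\ell$. The choices $(m,B)=(L+1,V)$, $(L+1,\varnothing)$ and $(1,\varnothing)$ give

$$
\Theta\le\min\Bigg\{\sqrt{k+\sum_vp_v},\quad\sqrt k+\sqrt{L\sum_vp_v^2},\quad\sqrt{r_1}\Bigg\}.\tag{2}
$$

**Definition 2** (amplitude shift). *Couple a source pair $(X,Y)$ with a target pair $(X',Y')$, and let $\Omega=\{\Phi(X)=\Phi(X'),\,Y=Y'\}$. Call the coupling phase-matched if it maximizes $\mathbb P(\Omega)$. Set*

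$$\alpha^2=\inf_{\text{phase-matched}}\big\|\mathbb E\big[(X'-X)(X'-X)^\top\mathbf 1_\Omega\big]\big\|.$$

We assume $\alpha<\infty$, as holds whenever both domains have finite second moments. For stationary domains, $\alpha$ is the root-mean-square amplitude change at the worst single frequency (Proposition 1).

## 3 Effective-Dimension Theory and Implications

We state the main theorem first. **Sec. 3.1** converts budgets into a quadratic form that controls the network. **Sec. 3.2** converts that form into a risk bound. **Sec. 3.3** computes budgets for common nonlinearities, and **Sec. 3.4** compares the result with Wasserstein bounds.

**Theorem 1** (**Main theorem**, sharp TVD bound for $|\mathcal E_{tgt}-\mathcal E_{src}|$). *For every network with budgets $(p_v)$ and gain $\Lambda$, and every pair of domains as in Section 2,*

$$
\boxed{\;|\mathcal E_{tgt}-\mathcal E_{src}|\le T\sqrt{2\delta H(E|Y)}+\kappa\Lambda\alpha\,\Theta.\;}\tag{3}
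$$

*In particular, an MLP of any depth with 1-Lipschitz activations satisfies*

$$
|\mathcal E_{tgt}-\mathcal E_{src}|\le T\sqrt{2\delta H(E|Y)}+\kappa\Lambda\alpha\sqrt{k+\tfrac12\sum_{v}\mathrm{TVD}(\sigma_v)},\tag{4}
$$

*with $\Lambda\le\prod_\ell\|W_\ell\|$.*

*Conversely, fix any $n$, $k$, depth, widths, budgets and $\kappa,\alpha>0$. There are an MLP with these widths and budgets and $\Lambda\le1$, a bounded $\kappa$-Lipschitz loss, and Gaussian domains with $\delta=0$ and amplitude shift $\alpha$, for which the gap is at least $\kappa\alpha\Theta/32$.*

*Proof.* Insert the matrix of Theorem 2 into Theorem 3 to obtain (3). Then (2) and Lemma 1 give (4). The converse is Theorem 5(i). ∎

**Consequences.**

1. Bound (4) has no depth prefactor and needs no orthogonality between layers.
2. The NPG expression $\sqrt{L\sum\mathrm{TVD}^2}$ corresponds to one choice in the minimum (1), together with the term $\sqrt k$ that linear networks already require. Appendix A.1 also recovers NPG's row-norm weights.
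3. The model term vanishes with the shift. That of (NPG) can be positive for identical domains.
4. NPG's assumption is written for a network that receives $\Phi(X)$. For such a network, Theorem 3 removes the model term altogether, for every bounded loss.

### 3.1 From Nonlinearities to Effective Dimension

**Theorem 2** (TVD bound for the directions a network sees). *There is a positive semidefinite matrix $Q$ with $\operatorname{tr}Q\le\Theta^2$ such that*

$$
|\mathcal N(x')-\mathcal N(x)|^2\le\Lambda^2(x'-x)^\top Q\,(x'-x)\qquad\text{for all }x,x'\in\mathcal X.\tag{5}
$$

*Inequality (5) also holds for a matrix $Q_0$ with $0\preceq Q_0\preceq I$ and $\operatorname{tr}Q_0\le k+\sum_vp_v$.*

Appendix A.1 gives the proof. An ordinary Lipschitz bound is (5) with $Q=I$, whose trace is $n$. Theorem 2 lowers the trace at no cost in $\Lambda$, and one matrix serves all pairs of inputs.

NPG bounds its bispectral score through the energy of the second Wiener chaos. Our argument controls all nonlinear chaoses together, again without a factor $L$.

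**Corollary 1.** *Let $\mathcal X=\mathbb R^n$ and $X\sim N(0,I)$, and let $\mathcal N_q$ be the degree-$q$ Hermite component of $\mathcal N$. Then*

$$\sum_{q\ge2}\mathbb E|\mathcal N_q(X)|^2\le2\Lambda^2\sum_vp_v.$$

### 3.2 From Phase and Amplitude to OOD Generalization

For classification with $k\ge2$ scores, write $\operatorname{mar}(x,y)=\mathcal N(x)_y-\max_{j\ne y}\mathcal N(x)_j$.

**Theorem 3** (trace bound for the gap). *If (5) holds with a positive semidefinite $Q$, then*

$$|\mathcal E_{tgt}-\mathcal E_{src}|\le T\sqrt{2\delta H(E|Y)}+\kappa\Lambda\alpha\sqrt{\operatorname{tr}Q}.$$

*In classification, every $\zeta>0$ also satisfies*

$$
\mathbb P_{tgt}(\operatorname{mar}\le0)\le\mathbb P_{src}(\operatorname{mar}\le\zeta)+\sqrt{2\delta H(E|Y)}+\frac{2\Lambda^2\alpha^2\operatorname{tr}Q}{\zeta^2}.\tag{6}
$$

*For any predictor that depends on $X$ only through $\Phi(X)$, the gap is at most $T\sqrt{2\delta H(E|Y)}$, with no Lipschitz assumption.*

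*Proof idea.* Phase and label can be matched outside an event of probability at most $\sqrt{2\delta H(E|Y)}$. Where they match, (5) bounds the mean squared change of the output. Details are in Appendix A.3.

With $Q=Q_0$, the model term in (6) is a constant plus a sum of one contribution per node.

**Proposition 1** (spectral form of $\alpha$). *If both domains are invariant under cyclic translations of the input, then*

$$\alpha^2=\inf_{\text{phase-matched}}\ \max_\omega\ \mathbb E\Big[\big(|\hat X'(\omega)|-|\hat X(\omega)|\big)^2\mathbf 1_\Omega\Big].$$

For example, pass a stationary source through a real filter with frequency response $h>0$, keeping the labels. Then $\delta=0$ and $\alpha^2\le\max_\omega(h(\omega)-1)^2\,\mathbb E|\hat X(\omega)|^2$.

### 3.3 Case Study: Fixed and Learnable Nonlinearities

**Lemma 1** (budgets from TVD).

*(a) For an MLP with 1-Lipschitz activations, take $K_v=[-1,1]W_\ell e_v$. Then $p_v=\min(1,\mathrm{TVD}(\sigma_v)/2)$ is a budget, and $\Lambda\le\prod_{\ell=0}^L\|W_\ell\|$.*

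*(b) If the activations are also nondecreasing, one may take $K_v=[0,1]W_\ell e_v$ and $p_v=\min(1,\mathrm{TVD}(\sigma_v))$. The gain is the largest value of $\|W_LS_L\cdots W_1S_1W_0\|$ over diagonal 0–1 matrices $S_\ell$.*

*(c) For a KAN with $\lambda_{jv}$-Lipschitz edges, take $K_v=\prod_j[-\lambda_{jv},\lambda_{jv}]$. Then*

$$p_v=\min\Big(1,\max_j\frac{\mathrm{TVD}(\psi_{jv})}{2\lambda_{jv}}\Big),\qquad\Lambda=\|\lambda^{(L)}\cdots\lambda^{(1)}\|,$$

*where $\lambda^{(\ell)}=(\lambda_{jv})_{j,\,v\in V_\ell}$ and $0/0=0$.*

Under (b), ReLU has budget $1$. Softplus with sharpness $\beta$ on $[-\rho,\rho]$ has budget $\tanh(\beta\rho/2)$. Skip connections are linear nodes with budget $0$.

For a polynomial edge $\sum_ia_iu^i$ on $[-\rho,\rho]$, put $\varepsilon=\sum_{i\ge2}i|a_i|\rho^{i-1}$. The edge is $(|a_1|+\varepsilon)$-Lipschitz and has TVD at most $2\varepsilon$. Its ratio in (c) is therefore at most $\varepsilon/(|a_1|+\varepsilon)$. A KAN pays once per node, regardless of the number of outgoing edges.

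**Proposition 2** (three depth regimes). *Let $k=1$ and $M_1,\dots,M_L\ge n$. Suppose each layer has $j$ nodes of budget $p$, where $1\le j\le n$, and all other budgets vanish. Then $\Theta$ is within a factor of 3 of*

$$1+\min\big\{Lp\sqrt j,\ \sqrt{Lpj},\ \sqrt n\big\}.$$

The NPG expression has order $Lp\sqrt j$. In the middle regime it is too large by a factor of order $\sqrt{Lp}$.

### 3.4 Small TVD Improves Wasserstein Bounds

Let $\mathsf P_y,\mathsf P'_y$ be the class-conditional input laws in the two domains, and let $\mathcal W_1$ be the Wasserstein distance. The subspace robust distance $\mathcal S_d$ of Paty & Cuturi (2019) is defined as follows: $\mathcal S_d^2$ is the infimum, over couplings, of the sum of the $d$ largest eigenvalues of $\mathbb E(X'-X)(X'-X)^\top$.

**Theorem 4** (comparative bound). *Suppose both domains have finite second moments, and let $d=\min(n,\lceil k+\sum_vp_v\rceil)$. Then*

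$$
|\mathcal E_{tgt}-\mathcal E_{src}|\le\kappa\Lambda\sum_y\mathbb P(Y=y)\min\big\{\mathcal W_1(\mathsf P_y,\mathsf P'_y),\ \mathcal S_d(\mathsf P_y,\mathsf P'_y)\big\}.
$$

**Take-away.** At the same gain, this is never worse than the Lipschitz–Wasserstein bound, and the improvement can be unbounded. Consider a contrast change from $N(0,I_n)$ to $N(0,(1+a)^2I_n)$, with a constant label. Testing against $x\mapsto|x|$ gives $\mathcal W_1\ge a\sqrt{2n/\pi}$, whereas $\mathcal S_d\le a\sqrt d$. With $\kappa$, $\Lambda$ and $d$ fixed and $a=n^{-1/4}$, the Wasserstein bound diverges while ours tends to zero.

## 4 Tightness Results

### 4.1 When the Bound Is Attained

**Theorem 5.**

*(i) The converse in Theorem 1 holds with leaky-ReLU activations, source $N(0,I)$, target $N(0,(1+\alpha)^2I)$, a truncated absolute-error loss, and $(\delta,\gamma)=(0,1)$. The budgets are valid for either MLP envelope in Lemma 1.*

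*(ii) For every integer $j\ge0$, there is a scalar network with $\Lambda=1$ and $\sum_vp_v=j$ whose gap is exactly $\kappa\alpha\sqrt{1+j}$, for suitable loss and domains with $\delta=0$. It is both an MLP under Lemma 1(a) and a KAN under Lemma 1(c).*

*(iii) The constant $2$ in the domain term cannot be reduced, even when $\gamma=1$ and $\delta\to0$.*

*Proof idea for (i).* One coordinate of the hidden state is an accumulator, and the others carry noise. Each layer spreads the accumulator across its nodes, rectifies a little noise, and adds the result to the accumulator. Random rotations let successive layers reuse the same noise, so no additional width is needed. Appendix A.6 gives the full proof.

### 4.2 Why the Form of the NPG Bound Must Change

For networks that receive the raw input, the model term cannot carry a factor $\sqrt{1-\gamma}$. In (i), both terms of (NPG) vanish while the gap is positive. A gain factor is also necessary, because linear layers rescale the output without adding TVD.

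For KANs, TVD must be measured relative to the edge's Lipschitz constant. In (ii), NPG's aggregate $(\sum_{\text{edges}}\mathrm{TVD}^2)^{1/2}$ stays below $2$, while the gap grows like $\sqrt j$.

Finally, the example for (iii) has 0–1 gap $t$, while the right side of (NPG) is $t/2+O(t^3)$ for every finite $\kappa_0$. The larger domain constant in (3) is thus a necessary correction.

## 5 Related Work

**Phase and domain shift.** Oppenheim & Lim (1981) showed how much perceptual content lies in phase, and Xu et al. (2021) used this for domain generalization. The closest work is NPG. We take from it the question, the quantities $\delta$ and $\gamma$, and the proposal that TVD should govern the model term. Our domain term follows the usual coupling and Pinsker argument; Wang & Mao (2022) give related information-theoretic bounds.

**Lipschitz and transport bounds.** Shen et al. (2018) and Cranko et al. (2018) control shifted risk through Lipschitz constants and Wasserstein distances. Chu (2026) refines Lipschitz certificates using concave moduli. A certificate over a whole Wasserstein ball must cover displacement concentrated in the most sensitive direction, so it cannot give the saving in Section 3.4. The distance $\mathcal S_d$ is due to Paty & Cuturi (2019). Our contribution is that total TVD determines a valid $d$ for a deep network.

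The slope-pattern gain comes from Virmaux & Scaman (2018) and Combettes & Pesquet (2020). The latter also write activations as convex combinations of the identity and a nonexpansive map, and expand over subsets of layers with Bernoulli weights. That expansion is the nearest precursor of our random freezing. They bound a scalar Lipschitz constant, whereas we freeze individual nodes and track a rank.

Other ingredients have classical counterparts. Freezing resembles random restriction in Boolean analysis (O'Donnell, 2014). Inequality (5) is a domination inequality of the kind used for Lipschitz summing maps (Farmer & Johnson, 2009). The split into large and small budgets follows the $\ell_1$–$\ell_2$ interpolation used by Montgomery-Smith (1990).

**Learnable nonlinearities and KANs.** Unser (2019) regularizes learned activations by second-order total variation. Zhang & Zhou (2024) and Nakhleh & Nowak (2026) bound in-domain complexity for KANs and for deep variation spaces, respectively. Bagrow (2026) bounds the curvature of a KAN by edgewise penalties. To our knowledge, the worst-case OOD gap for prescribed widths and TVDs had not been determined.

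## 6 Conclusions

At a fixed gain, TVD limits the number of input directions through which a domain shift can affect a network. This gives an OOD bound without NPG's Gaussian, disagreement and orthogonality assumptions. Its model term is optimal within a universal factor for every architecture.

**Scope.** The results concern population risks, with Lipschitz losses or a classification margin. If the label laws differ, Theorem 3 and the upper bounds of Theorem 1 hold with $\delta H(E|Y)+I(E;Y)$ in place of $\delta H(E|Y)$.

**Limitations.** The gain can exceed the true Lipschitz constant, and it can grow with depth unless the weights are controlled. If the whole first layer consists of ReLUs, then $\Theta$ has order $\sqrt{r_1}$, and Theorem 5 shows that no further saving is possible in the worst case. The lower bound for arbitrary budgets uses MLP envelopes. For the KAN envelopes of Lemma 1(c), we prove sharpness only in the form of Theorem 5(ii).

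**Future work.** We report no experiments. It remains to test whether penalizing $\Lambda\Theta$ improves trained models.

## REFERENCES

Anonymous. Nonlinearity–Phase–Generalization theory: OOD bounds for KANs and MLPs. Manuscript under review, n.d.

J. Bagrow. KANs need curvature: penalties for compositional smoothness. arXiv:2605.02190, 2026.

H. T. M. Chu. Concave certificates: geometric framework for distributionally robust risk and complexity analysis. arXiv:2601.01311, 2026.

P. L. Combettes and J.-C. Pesquet. Lipschitz certificates for layered network structures driven by averaged activation operators. *SIAM Journal on Mathematics of Data Science*, 2020.

Z. Cranko, S. Kornblith, Z. Shi, and R. Nock. Lipschitz networks and distributional robustness. arXiv:1809.01129, 2018.

J. D. Farmer and W. B. Johnson. Lipschitz $p$-summing operators. *Proceedings of the AMS*, 2009.

Z. Liu et al. KAN: Kolmogorov–Arnold networks. arXiv:2404.19756, 2024.

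S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS*, 1990.

J. Nakhleh and R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. V. Oppenheim and J. S. Lim. The importance of phase in signals. *Proceedings of the IEEE*, 1981.

F.-P. Paty and M. Cuturi. Subspace robust Wasserstein distances. *ICML*, 2019.

J. Shen, Y. Qu, W. Zhang, and Y. Yu. Wasserstein distance guided representation learning for domain adaptation. *AAAI*, 2018.

M. Unser. A representer theorem for deep neural networks. *JMLR*, 2019.

A. Virmaux and K. Scaman. Lipschitz regularity of deep neural networks: analysis and efficient estimation. *NeurIPS*, 2018.

Z. Wang and Y. Mao. Information-theoretic analysis of unsupervised domain adaptation. arXiv:2210.00706, 2022.

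Q. Xu, R. Zhang, Y. Zhang, Y. Wang, and Q. Tian. A Fourier-based framework for domain generalization. *CVPR*, 2021.

X. Zhang and H. Zhou. Generalization bounds and model complexity for Kolmogorov–Arnold networks. arXiv:2410.08026, 2024.

## A Detailed Proofs

### A.1 Theorem 2

Fix $m$ and $B$ as in (1), and thresholds $t_\ell\ge0$ for $\ell<m$.

**Objects that do not depend on the input.** For nodes in layers below $m$, define frozen slopes

$$\bar D_v=\begin{cases}c_v,&v\in B,\\(1-p_v)c_v+p_vo_v,&v\notin B.\end{cases}$$

These lie in $K_v$. For $\ell\le m$, put $Z_\ell=\bar D^{(\ell-1)}\cdots\bar D^{(1)}W_0$, so that $Z_1=W_0$ and $\operatorname{rank}Z_\ell\le r_\ell$. For $\ell<m$ and $v\in V_\ell$, let $w_v\in\mathbb R^n$ be row $v$ of $Z_\ell$. Let $\Pi_\ell$ be the orthogonal projection onto the row space of $Z_\ell$.

Draw $S\subseteq B$ by including each $v$ independently with probability $p_v$. Let $P_S$ be the orthogonal projection onto the span of the rows of $Z_m$ and the vectors $w_v$, $v\in S$. Then

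$$\mathbb E\operatorname{tr}P_S\le r_m+\sum_{v\in B}p_v.\tag{7}$$

**Random freezing.** Fix $x,x'\in\mathcal X$ and put $\Delta=x'-x$. Let $D_v$ be the difference quotient of $\psi_v$ between its inputs at $x$ and $x'$. If these inputs coincide, take $D_v=c_v$. Induction over layers gives

$$\mathcal N(x')-\mathcal N(x)=J(D)\Delta.$$

Write $D_v=(1-p_v)c_v+p_vq_v$ with $q_v\in K_v$, and set

$$F_v=\begin{cases}q_v,&v\in S,\\c_v,&v\in B\setminus S,\\D_v,&v\notin B.\end{cases}$$

Then $F_v\in K_v$ and $\mathbb EF_v=D_v$. The matrices $F^{(\ell)}$ are independent, so $\mathbb EJ(F)=J(D)$. With $h=(I-P_S)\Delta$, it follows that

$$|\mathcal N(x')-\mathcal N(x)|\le\mathbb E\big[\Lambda|P_S\Delta|+|J(F)h|\big].\tag{8}$$

**Telescoping.** Fix $S$. Put $G_\ell=F^{(L)}\cdots F^{(\ell+1)}$, with $G_L=I$. We have $J(F)=G_0Z_1$ and $G_{\ell-1}Z_\ell-G_\ell Z_{\ell+1}=G_\ell(F^{(\ell)}-\bar D^{(\ell)})Z_\ell$ for $\ell<m$. Hence

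$$J(F)=G_{m-1}Z_m+\sum_{\ell<m}\sum_{v\in V_\ell}G_\ell(F_v-\bar D_v)w_v^\top.\tag{9}$$

By construction, $Z_mh=0$ and $w_v\cdot h=0$ for $v\in S$. Also $F_v=\bar D_v$ for $v\in B\setminus S$. Only nodes outside $B$ remain:

$$J(F)h=\sum_{\ell<m}\ \sum_{v\in V_\ell\setminus B}p_v\,G_\ell(q_v-o_v)\,(w_v\cdot h).\tag{10}$$

**One layer of the remainder.** Fix $\ell<m$ and a unit vector $y\in\mathbb R^k$. For $v\in V_\ell$, put $g_v=y\cdot G_\ell(q_v-o_v)$.

Given signs $\epsilon_v$, form two families $D^+$ and $D^-$. Both equal $\bar D$ below layer $\ell$ and $F$ above it. In layer $\ell$ they equal $o_v\pm\epsilon_v(q_v-o_v)$, which lies in $K_v$ by symmetry. Therefore

$$\Big|\sum_{v\in V_\ell}\epsilon_vg_vw_v\Big|=\tfrac12\big|(J(D^+)-J(D^-))^\top y\big|\le\Lambda.$$

We use this in two ways. Averaging the square over uniform signs gives the first inequality below. Choosing $\epsilon_v$ to be the sign of $g_v(w_v\cdot h)$ gives the second:

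$$\sum_{v\in V_\ell}g_v^2|w_v|^2\le\Lambda^2,\qquad\sum_{v\in V_\ell}|g_v|\,|w_v\cdot h|\le\Lambda|\Pi_\ell h|.\tag{11}$$

Let $A_\ell$ have rows $(p_v-t_\ell)_+\,w_v^\top/|w_v|$ for $v\in V_\ell\setminus B$, with a zero row when $w_v=0$. Since $p_v\le t_\ell+(p_v-t_\ell)_+$, Cauchy–Schwarz and (11) yield

$$\Big|\sum_{v\in V_\ell\setminus B}p_vg_v(w_v\cdot h)\Big|\le\Lambda\big(t_\ell|\Pi_\ell h|+|A_\ell h|\big).$$

The right side does not depend on $y$, so it bounds the norm of the layer-$\ell$ term in (10).

**Assembling the quadratic form.** By (8),

$$|\mathcal N(x')-\mathcal N(x)|\le\Lambda\sum_i\mathbb E|C_i\Delta|,$$

where the random matrices $C_i$ are $P_S$ and, for each $\ell<m$, the two matrices $t_\ell\Pi_\ell(I-P_S)$ and $A_\ell(I-P_S)$. Their laws do not depend on $x$ or $x'$.

Put $R_i=\mathbb E\,C_i^\top C_i$ and $\theta_i=\sqrt{\operatorname{tr}R_i}$. Multiplying by an orthogonal projection cannot increase the Frobenius norm. Together with (7), this gives

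$$\sum_i\theta_i\le\Big(r_m+\sum_{v\in B}p_v\Big)^{1/2}+\sum_{\ell<m}\Big[t_\ell\sqrt{r_\ell}+\Big(\sum_{v\in V_\ell\setminus B}(p_v-t_\ell)_+^2\Big)^{1/2}\Big].$$

Choose $m$, $B$ and $(t_\ell)$ so that the right side equals $\Theta$. Discard indices with $\theta_i=0$, and set

$$Q=\Big(\sum_i\theta_i\Big)\sum_i\frac{R_i}{\theta_i}.$$

Then $\operatorname{tr}Q=(\sum_i\theta_i)^2\le\Theta^2$. Jensen's inequality and Cauchy–Schwarz give

$$\sum_i\mathbb E|C_i\Delta|\le\sum_i(\Delta^\top R_i\Delta)^{1/2}\le(\Delta^\top Q\Delta)^{1/2},$$

which proves (5).

For the second assertion, take $m=L+1$ and $B=V$. Then (10) vanishes, so (7) and (8) give the claim with $Q_0=\mathbb EP_S$. ∎

**Row-norm weights.** Consider Lemma 1(a) with all $\|W_\ell\|\le1$, and take $m=L+1$, $B=\varnothing$. Then $\sum_{v\in V_\ell}g_v^2\le|W_\ell^\top G_\ell^\top y|^2\le1$. We may therefore give $A_\ell$ the rows $p_vw_v^\top$ and take $t_\ell=0$. Moreover, $|w_v|$ is at most the norm $n_v$ of row $v$ of $W_{\ell-1}$. Thus (5) holds with $1$ in place of $\Lambda$ and

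$$\sqrt{\operatorname{tr}Q}\le\sqrt k+\tfrac12\sqrt{L\sum_vn_v^2\,\mathrm{TVD}(\sigma_v)^2}.$$

The sum under the root is the one NPG uses for MLPs.

### A.2 Corollary 1

Take $m=L+1$ and $B=V$ in Appendix A.1, and let $P'_S$ project onto $\operatorname{span}\{w_v:v\in S\}$. By (9), $J(F)-J(c)$ vanishes on the orthogonal complement of this span. Its norm is at most $2\Lambda$. Hence $f(x)=\mathcal N(x)-J(c)x$ satisfies

$$|f(x+\Delta)-f(x)|^2\le4\Lambda^2\Delta^\top(\mathbb EP'_S)\Delta.$$

Letting $\Delta$ tend to zero along each coordinate axis and summing gives $\|\nabla f\|_F^2\le4\Lambda^2\sum_vp_v$ almost everywhere. For a Lipschitz function, the Hermite expansion satisfies $\mathbb E\|\nabla f\|_F^2=\sum_qq\,\mathbb E|f_q|^2$. Since $f_q=\mathcal N_q$ for $q\ge2$, the claim follows. ∎

### A.3 Theorem 3

**Domain term.** Let $\tau$ be the total variation distance between the two laws of $(\Phi(X),Y)$. Each is at distance $\tau/2$ from their equal mixture. By Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$, so

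$$\tau^2/2\le I(E;\Phi(X),Y)=I(E;Y)+\delta H(E|Y).$$

Here $I(E;Y)=0$. Couple the two laws maximally, then draw the inputs from their conditional laws given phase and label. This shows that phase-matched couplings exist and have $\mathbb P(\Omega^c)=\tau$.

**Model term.** For such a coupling, put $\Sigma=\mathbb E[(X'-X)(X'-X)^\top\mathbf 1_\Omega]$. By (5),

$$\mathbb E\big[|\mathcal N(X')-\mathcal N(X)|^2\mathbf 1_\Omega\big]\le\Lambda^2\operatorname{tr}(Q\Sigma)\le\Lambda^2\|\Sigma\|\operatorname{tr}Q.\tag{12}$$

The two losses differ by at most $T$ off $\Omega$, and by at most $\kappa|\mathcal N(X')-\mathcal N(X)|$ on $\Omega$. Apply Cauchy–Schwarz and take the infimum over couplings to obtain the first claim.

**Classification.** The margin is $\sqrt2$-Lipschitz in the score vector. On $\Omega$, a source margin above $\zeta$ and a target margin at most $0$ force $|\mathcal N(X')-\mathcal N(X)|>\zeta/\sqrt2$. Markov's inequality and (12) give (6).

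Finally, a predictor that depends only on $\Phi(X)$ has equal losses on $\Omega$. Its gap is at most $T\tau$. ∎

### A.4 Proposition 1 and Theorem 4

**Proposition 1.** On $\Omega$ the phases agree, so

$$|\hat X'(\omega)-\hat X(\omega)|=\big||\hat X'(\omega)|-|\hat X(\omega)|\big|.$$

The expectations in the proposition are therefore the diagonal entries of $\Sigma$ in the Fourier basis. Their maximum is at most $\|\Sigma\|$.

Conversely, apply one independent uniform translation to both inputs. This preserves the marginals, the event $\Omega$ and those diagonal entries. The new $\Sigma$ commutes with translations, so it is diagonal in the Fourier basis. Its norm equals the maximum. ∎

**Theorem 4.** Fix $y$ and a coupling of $\mathsf P_y,\mathsf P'_y$, with displacement $\Delta$. By Theorem 2, the class-conditional gap is at most $\kappa\Lambda\,\mathbb E|Q_0^{1/2}\Delta|$. Since $Q_0\preceq I$, this expectation is at most $\mathbb E|\Delta|$.

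It is also at most $\sqrt{\operatorname{tr}(Q_0\,\mathbb E\Delta\Delta^\top)}$. In an eigenbasis of $\mathbb E\Delta\Delta^\top$, the diagonal entries of $Q_0$ lie in $[0,1]$ and sum to at most $d$. The trace is thus at most the sum of the $d$ largest eigenvalues. Optimize each bound over couplings and average over $y$. ∎

### A.5 Lemma 1 and Proposition 2

**Lemma 1.** Difference quotients of a Lipschitz function $f$ are averages of $f'$. They therefore lie in an interval of length at most $\mathrm{TVD}(f)$.

Let $K$ be a compact interval. A subinterval of length at most $p\,\mathrm{length}(K)$ can be enlarged inside $K$ to exactly that length. The enlarged interval has the form $(1-p)c+pK$ with $c\in K$. Applying this with $K=[-1,1]$, with $K=[0,1]$, and coordinatewise with $K=[-\lambda_{jv},\lambda_{jv}]$ gives the three budgets.

The gain in (a) follows from submultiplicativity. In (b), $\|J(D)\|$ is convex in each slope, so its maximum is attained at endpoints. In (c), the entries of $J(D)$ are bounded in absolute value by those of the nonnegative matrix $\lambda^{(L)}\cdots\lambda^{(1)}$. This bounds the operator norm, with equality at $D^{(\ell)}=\lambda^{(\ell)}$. ∎

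**Proposition 2.** Let $\chi$ be the minimum in the statement. By (2), $\Theta\le1+\chi$. Also $\Theta\ge1$, so it suffices to prove $\Theta\ge\chi/2$.

If $m\le L$, the first term in (1) is at least $\sqrt n$. If $m=L+1$, let $b_\ell$ count the nodes of budget $p$ in $B\cap V_\ell$. When $\sum_\ell b_\ell\ge Lj/2$, the first term is at least $\sqrt{Lpj/2}$. Otherwise, since $j\le n$, the remaining terms sum to at least

$$\sum_\ell p\sqrt{j-b_\ell}\ \ge\ \frac p{\sqrt j}\sum_\ell(j-b_\ell)\ \ge\ \frac{Lp\sqrt j}2.\qquad∎$$

### A.6 Theorem 5(i)

**Reduction to a Gaussian mean.** Let $X\sim N(0,I_n)$. We construct a bias-free MLP with all $\|W_\ell\|\le1$ and activations

$$\sigma_v(z)=z+2\tilde p_v(-z)_+,\qquad0\le2\tilde p_v\le p_v,$$

such that

$$\mathbb E|\mathcal N(X)|>\Theta/32.\tag{13}$$

Its slopes lie in $[1-p_v,1]$. It therefore has budgets $p_v$ and gain at most $1$ under either MLP envelope.

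Given (13), take target input $(1+\alpha)X$ and label $Y=\eta\operatorname{sign}(\sum_iX_i)\,e_1\in\mathbb R^k$, where $\eta>0$. Scaling preserves phase and label, and the phase determines the label. Hence $(\delta,\gamma)=(0,1)$.

The scaling coupling shows that the amplitude shift is at most $\alpha$. It is at least $\alpha$, because $\mathbb P(\Omega)=1$ and the $L^2$ norms of the first coordinates differ by $\alpha$.

Use the loss $\min(T,\kappa|u-y|)$. The network is positively homogeneous, so the limit of the gap as $T\to\infty$ is at least $\kappa(\alpha\,\mathbb E|\mathcal N(X)|-2\eta)$. Small $\eta$ and large $T$ give the claim. It remains to prove (13).

**The linear case.** Suppose $\Theta\le4\sqrt{r_{L+1}}$. Use identity activations and copy $r_{L+1}$ input coordinates to the output. Comparing the $\ell_2$ and $\ell_1$ norms gives

$$\mathbb E|\mathcal N(X)|\ge\sqrt{2r_{L+1}/\pi}>\Theta/32.$$

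From now on assume $\Theta>4\sqrt{r_{L+1}}$. Put $b=\lfloor\Theta^2/4\rfloor$ and $R=\sqrt b$. Then

$$b\ge4r_{L+1}\ge4,\qquad\Theta/\sqrt5\le R\le\Theta/2.$$

Let $m$ be the first index with $r_m<b$. It exists because $r_{L+1}<b$, and $m\ge2$ because $\Theta\le\sqrt{r_1}$.

**Choosing a direction in each layer.** Fix $\ell<m$, so that $r_\ell\ge b$. Order the budgets in this layer as $p_{\ell1}\ge p_{\ell2}\ge\cdots$, and define

$$\Gamma_\ell=\max\Big\{\sum_{i\le r_\ell}\beta_ip_{\ell i}:\ \beta\in[0,1/R]^{r_\ell},\ |\beta|\le1\Big\}.$$

The budgets are nonnegative and $r_\ell\ge R^2$, so some maximizer $\beta_\ell$ has norm exactly $1$. Testing vectors that are constant on the first $b$ coordinates, or on all $r_\ell$ coordinates, gives

$$\sum_{i\le b}p_{\ell i}\le R\,\Gamma_\ell,\qquad\sum_{i\le r_\ell}p_{\ell i}\le\sqrt{r_\ell}\,\Gamma_\ell.\tag{14}$$

We claim that $\tau_\ell=(\sum_{b<i\le r_\ell}p_{\ell i}^2)^{1/2}$ is at most $\Gamma_\ell$. If $\tau_\ell\le Rp_{\ell b}$, then $\tau_\ell\le R^{-1}\sum_{i\le b}p_{\ell i}\le\Gamma_\ell$. Otherwise, the vector with entries $p_{\ell i}/\tau_\ell$ for $b<i\le r_\ell$, and zero elsewhere, is feasible and has value $\tau_\ell$.

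Let $B$ consist of the first $b$ nodes in each layer below $m$. The threshold $t=p_{\ell r_\ell}$ and (14) give

$$\big\|(p_{\ell i})_{i>b}\big\|_{[r_\ell]}\le p_{\ell r_\ell}\sqrt{r_\ell}+\tau_\ell\le2\Gamma_\ell.$$

With $\Gamma=\sum_{\ell<m}\Gamma_\ell$, definition (1) now implies

$$2R\le\Theta\le\sqrt{R^2+R\Gamma}+2\Gamma\le R+\tfrac52\Gamma.$$

Thus $\Gamma\ge2R/5$.

Set $\tilde p_{\ell i}=\frac R{5\Gamma}p_{\ell i}$ for $\ell<m$ and $i\le r_\ell$, and set all other $\tilde p_v$ to zero. Then $2\tilde p_v\le p_v$. Write $d_\ell=r_\ell-1$, which is at least $3r_\ell/4$ for $\ell<m$. By (14) and $\sqrt{r_\ell}\ge R$,

$$\sum_{\ell<m}\sum_i\beta_{\ell i}\tilde p_{\ell i}=\frac R5,\qquad\sum_{\ell<m}\frac1{d_\ell}\sum_i\tilde p_{\ell i}\le\frac4{15}.\tag{15}$$

**The network.** For $\ell<m$, complete $\beta_\ell$ to an orthogonal matrix $O_\ell=[\beta_\ell\ \ U_\ell]$ of order $r_\ell$. The rows $u_{\ell i}\in\mathbb R^{d_\ell}$ of $U_\ell$ satisfy

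$$\tfrac34\le|u_{\ell i}|^2=1-\beta_{\ell i}^2\le1.$$

The state entering layer $\ell$ is a pair $(s_\ell,x_\ell)\in\mathbb R\times\mathbb R^{d_\ell}$. Initially $s_1=0$, and $x_1$ consists of the first $d_1$ coordinates of $X$. The first $r_\ell$ nodes receive

$$z_{\ell i}=\beta_{\ell i}s_\ell+u_{\ell i}\cdot x_\ell,$$

and the other nodes are unused. Applying the activations and then $O_\ell^\top$ produces

$$s_{\ell+1}=s_\ell+2\sum_i\beta_{\ell i}\tilde p_{\ell i}(-z_{\ell i})_+,\qquad\tilde x_\ell=x_\ell+2\sum_i\tilde p_{\ell i}(-z_{\ell i})_+\,u_{\ell i}.\tag{16}$$

If $\ell+1<m$, rotate $\tilde x_\ell$ by an independent Haar orthogonal matrix, and keep the first $d_{\ell+1}$ coordinates as $x_{\ell+1}$. After layer $m-1$, carry $s_m$ through identity nodes to the first output coordinate. Set the other outputs to zero.

Every weight matrix is a product of orthogonal maps, coordinate projections and coordinate embeddings, so its norm is at most $1$. By (16),

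$$0=s_1\le s_2\le\dots\le s_m=|\mathcal N(X)|.$$

Expectations below are over both $X$ and the rotations. Under this law, each $x_\ell$ is rotation invariant.

**The noise persists.** Let $\nu_\ell$ be the mean absolute value of one coordinate of $x_\ell$, so $\nu_1=\sqrt{2/\pi}$. Write $x_\ell=|x_\ell|\xi$, with $\xi$ uniform on the sphere and independent of $|x_\ell|$. On the event $x_\ell=0$, draw $\xi$ independently.

Since $\beta_{\ell i}s_\ell\ge0$, we have $0\le(-z_{\ell i})_+\le|x_\ell|(-u_{\ell i}\cdot\xi)_+$. Therefore

$$|\tilde x_\ell|\ge\xi\cdot\tilde x_\ell\ge|x_\ell|\Big(1-2\sum_i\tilde p_{\ell i}(-u_{\ell i}\cdot\xi)_+^2\Big).$$

Using $\mathbb E(-u\cdot\xi)_+^2=|u|^2/(2d_\ell)$, we obtain

$$\mathbb E|\tilde x_\ell|\ge\Big(1-\frac1{d_\ell}\sum_i\tilde p_{\ell i}\Big)\mathbb E|x_\ell|.$$

For rotation-invariant vectors in $\mathbb R^{d_\ell}$, the mean absolute coordinate is a fixed multiple of the mean norm. Dropping other coordinates does not change it. Hence, for $\ell+1<m$,

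$$\nu_{\ell+1}\ge\Big(1-\frac1{d_\ell}\sum_i\tilde p_{\ell i}\Big)\nu_\ell.$$

By (15), $\nu_\ell\ge\frac{11}{15}\sqrt{2/\pi}$ for every $\ell<m$. Consequently

$$|u_{\ell i}|\,\nu_\ell\ge\frac{\sqrt3}2\cdot\frac{11}{15}\sqrt{\frac2\pi}>\frac12.\tag{17}$$

**The accumulator grows.** Put $\mu=\mathbb Es_m$, which is finite because $s_m\le|X|$. We have

$$(-z_{\ell i})_+\ge(-u_{\ell i}\cdot x_\ell)_+-\beta_{\ell i}s_\ell.$$

Rotation invariance, (17), $\beta_{\ell i}\le1/R$ and $\mathbb Es_\ell\le\mu$ give

$$2\,\mathbb E(-z_{\ell i})_+\ge|u_{\ell i}|\nu_\ell-2\beta_{\ell i}\mathbb Es_\ell\ge\frac12-\frac{2\mu}R.$$

Sum the increments in (16) and apply (15):

$$\mu\ge\frac R5\Big(\frac12-\frac{2\mu}R\Big).$$

It follows that

$$\mu\ge\frac R{14}\ge\frac{\Theta}{14\sqrt5}>\frac\Theta{32}.$$

Some fixed choice of the rotations attains at least this mean over $X$. That choice proves (13). ∎

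### A.7 Theorem 5(ii) and (iii)

**(ii)** Let $n=j+1$ and

$$\mathcal N(x)=\frac{x_1+|x_2|+\dots+|x_{j+1}|}{\sqrt{j+1}}.$$

Under Lemma 1(a) or 1(c), the gain is $1$. The first node has budget $0$, and the other $j$ nodes have budget $1$.

Take $X=(1,\epsilon_2,\dots,\epsilon_n)$ with independent uniform signs, $X'=(1+\alpha)X$, and a constant label. Then $\delta=0$. Since $\mathbb EXX^\top=I$, the amplitude shift equals $\alpha$, as in Appendix A.6. The outputs are constantly $\sqrt{j+1}$ in the source and $(1+\alpha)\sqrt{j+1}$ in the target. For the loss $\min(T,\kappa|u|)$ with large $T$, the gap is exactly $\kappa\alpha\sqrt{j+1}$.

**(iii)** Let $Y$ be a uniform sign independent of $(E,U)$. Let $U$ be a sign that equals $-1$ with probability $(1-t)/2$ in the source and $(1+t)/2$ in the target. Take $n=2$ and $\hat X=(Y,U)$.

Then $\Phi(X)=(Y,U)$, so $\gamma=1$ and $\alpha=0$. Moreover,

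$$\delta H(E|Y)=I(E;U)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t)=\tfrac{t^2}2+O(t^4).$$

The network $\mathcal N(x)=|\hat x(0)+\hat x(1)|-1$ outputs $YU$. The loss $\min(1,|u-y|/2)$ equals the 0–1 loss on these outputs, and an error occurs exactly when $U=-1$. The gap is $t$, and its ratio to $\sqrt{2\delta H(E|Y)}$ tends to $1$ as $t\to0$. ∎
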